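# Inverse Iteration as a Descent Scheme without Symmetry

Claude

*Autonomous unpublished manuscript*

SUMMARY

For a symmetric positive definite matrix, inverse iteration lowers the Rayleigh quotient. For indefinite or nonsymmetric matrices it need not do so. We prove that descent survives in a cumulative form for every complex matrix, provided that no two distinct eigenvalues are equally far from the fixed shift. In exact arithmetic and from any starting vector, the iterates follow a sequence of exact eigenvalues whose distance to the shift never increases. The relative error exceeds $\varepsilon$ in only $O(n\log^5K/(\delta\varepsilon))$ of the first $K$ steps. Here $n$ is the degree of the minimal polynomial, and $\delta\in(0,1]$ measures how well the distance to the shift distinguishes the eigenvalues. For a real spectrum and a real shift below it, $\delta=1$, however small the eigenvalue gaps are. The bound contains no measure of non-normality and is optimal up to the logarithmic factor. For a real spectrum and shifts below it we also give an explicit descent function, which bounds the sum of all relative residuals by the sharp constant $(n-1)\pi$.

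KEY WORDS: Nonsymmetric eigenvalue problem; Inverse iteration; Rayleigh quotient; Exponential sums.

## 1. Introduction

Inverse iteration, which goes back to Wielandt (see the survey [1]), approximates an eigenvector of $A\in\mathbb C^{s\times s}$ by solving

$$(A-\sigma I)x^{(k+1)}=x^{(k)},\qquad k=0,1,2,\dots, \tag{1}$$

where $x^{(0)}\ne0$ and the shift $\sigma$ is not an eigenvalue. The quality of an iterate is judged by its Rayleigh quotient and its residual,

$$\lambda(x)=\frac{(x,Ax)}{(x,x)},\qquad r(x)=Ax-\lambda(x)x. \tag{2}$$

Here $(\cdot,\cdot)$ is the Euclidean product, conjugate linear in its first argument.

The asymptotic behavior of (1) is classical, also for defective matrices [2]. The resulting estimates depend on eigenvalue gaps and on the conditioning of a Jordan basis, and they do not describe the possibly very long phase before the asymptotics set in. For symmetric positive definite matrices that phase is well understood. Gap-free bounds for random starting vectors are due to Kuczyński and Woźniakowski [3]. Neymeyr [4] gives sharp bounds for the decrease of the Rayleigh quotient from an arbitrary vector, and he bounds the residual by this decrease. He also shows by an example that the descent property fails for indefinite matrices.

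For non-normal matrices even the residual can grow [1]. Banks, Garza-Vargas and Srivastava [5] obtain non-asymptotic results under a bound on the eigenvector condition number, which they enforce by a random perturbation of $A$, cf. [6]. We are not aware of an earlier estimate for (1) itself that is uniform in the starting vector, the clustering of the eigenvalues and the departure from normality.

## 2. Descent estimates for Inverse Iteration

We ask what remains of the descent property of [4] for a general matrix. The Rayleigh quotient is not monotone even if the spectrum is positive. For $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\sigma=0$ and $x^{(0)}=(0,1)^T$ one finds $\lambda(x^{(k)})=1-k/(1+k^2)$, which rises in every step but the first. Theorem 2.1 shows that the Rayleigh quotients nevertheless stay close to a monotone sequence of eigenvalues, apart from a controlled number of steps. All linear systems are assumed to be solved exactly.

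We measure the error of $y\ne0$ with respect to an eigenvalue $\nu$ by

$$e(y,\nu)=\frac{\|(A-\nu I)y\|}{\|(A-\sigma I)y\|}. \tag{3}$$

If $e(y,\nu)\le\varepsilon<1$, then the triangle inequality gives

$$\left(|\lambda(y)-\nu|^2+\frac{\|r(y)\|^2}{\|y\|^2}\right)^{1/2}=\frac{\|(A-\nu I)y\|}{\|y\|}\le\frac{\varepsilon}{1-\varepsilon}\,|\nu-\sigma|.$$

So (3) controls both the residual and the distance of the Rayleigh quotient to an *exact* eigenvalue. For a non-normal matrix a small residual alone does not control this distance.

The *separation* of the spectrum with respect to $\sigma$ is

$$\delta=\min_{\lambda_i\ne\lambda_j}\frac{\big|\,|\lambda_i-\sigma|-|\lambda_j-\sigma|\,\big|}{|\lambda_i-\lambda_j|}\in[0,1], \tag{4}$$

where the minimum runs over pairs of distinct eigenvalues. We put $\delta=1$ if there is only one eigenvalue. The separation need not become small when eigenvalues coalesce, since for a close pair the quotient depends essentially on the direction of $\lambda_i-\lambda_j$. For a real spectrum and a real shift below it, $\delta=1$. The counterexample $A=\operatorname{diag}(-3,1)$, $\sigma=0$ of [4] has $\delta=1/2$.

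Throughout, $C$ denotes absolute constants, which may change from line to line.

**Theorem 2.1.** *Let the minimal polynomial of $A\in\mathbb C^{s\times s}$ have degree $n$, let $\sigma$ not be an eigenvalue, and assume $\delta>0$. Then for every $x^{(0)}\ne0$ there are eigenvalues $\nu_0,\nu_1,\dots$ of $A$ with*

$$|\nu_0-\sigma|\ge|\nu_1-\sigma|\ge|\nu_2-\sigma|\ge\dots \tag{5}$$

*such that the errors $e_k=e(x^{(k+1)},\nu_k)$ of the iterates (1) satisfy*

$$\sum_{k=0}^{K-1}\min\{1,e_k\}\le C\,\frac n\delta\,\log^5K\qquad\text{for all }K\ge2. \tag{6}$$

*In particular, for $0<\varepsilon<1$, at most $Cn\log^5K/(\delta\varepsilon)$ of the first $K$ steps have $e_k>\varepsilon$.*

*This is optimal up to the logarithmic factor. For $n\ge2$, $0<\delta_0\le1$ and $0<\varepsilon\le1/3$ there are a regular $n\times n$ matrix, with separation at least $\delta_0$ for $\sigma=0$, and a starting vector such that*

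$$e(x^{(k+1)},\nu)>\varepsilon\quad\text{for every eigenvalue }\nu\text{ and all }0\le k\le\frac{n-1}{9\,\delta_0\,\varepsilon}. \tag{7}$$

**Remark 2.2.** *Every matrix satisfies the assumption for almost every complex shift. Let $\sigma$ be uniformly distributed in a disc of radius $R$ containing the spectrum. The quotient in (4) is at least the distance from $\sigma$ to the perpendicular bisector of $\lambda_i$ and $\lambda_j$, divided by $2R$. This distance is below $pR/n^2$ with probability at most $4p/(\pi n^2)$. Hence $\delta\ge p/(2n^2)$ with probability at least $1-p$, and in that event (6) holds for all starting vectors with the right-hand side $Cp^{-1}n^3\log^5K$.*

The proof embeds the iterates in an exponential sum. To each growth rate we attach the time at which the faster terms take over from the slower ones. Between two such times only a narrow band of exponents matters. The main point is that, at resolution $\eta$, all transitions together last only about $n/\eta$ steps, whatever cancellations occur among the terms.

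We may replace the minimal polynomial of $A$ by that of $x^{(0)}$ with respect to $A$. This neither increases $n$ nor decreases $\delta$. Number its roots $\lambda_1,\dots,\lambda_n$, repeated according to multiplicity, so that the numbers $a_j=-\log|\lambda_j-\sigma|$ satisfy $a_1\le\dots\le a_n$. Choose $\ell_j$ with $e^{-\ell_j}=\lambda_j-\sigma$ and $|\operatorname{Im}(\ell_{j+1}-\ell_j)|\le\pi$.

Put $\Delta=a_{j+1}-a_j$ and $q=e^{\ell_j-\ell_{j+1}}$. By (4), $|1-q|\le(1-|q|)/\delta\le\Delta/\delta$. Hence $\big|1-q/|q|\big|\le2\Delta/\delta$ and $|\arg q|\le\pi\Delta/\delta$. Summation over consecutive indices gives

$$|\ell_i-\ell_j|\le\kappa\,|a_i-a_j|,\qquad\kappa=4/\delta. \tag{8}$$

An *exponential sum with exponents* $\xi_1,\dots,\xi_m$ is a function $\sum_\xi e^{\xi z}P_\xi(z)$. Here $\xi$ runs through the distinct exponents, and $P_\xi$ is a scalar or vector polynomial whose degree is less than the multiplicity of $\xi$. Let $(T_hg)(z)=g(z+h)$. Since $T_h-e^{\xi h}$ lowers the degree of $P_\xi$, such a sum is annihilated by $\prod_j(T_{h_j}-e^{\xi_jh_j})$ for arbitrary step lengths $h_j$.

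The Jordan form provides an exponential sum $f$ with exponents $\ell_1,\dots,\ell_n$, none of whose terms vanishes identically, such that $f(k)=x^{(k)}$. By (1),

$$e(x^{(k+1)},\lambda_j)=\frac{\|e^{-\ell_j}f(k+1)-f(k)\|}{\|f(k)\|}. \tag{9}$$

A *level* is a real number $c$ different from all $a_j$. Its *width* is

$$W(c)=\log(3n)\sum_{j=1}^n\frac1{|a_j-c|}.$$

Let $g$ be $f$ or a sum of some of its terms. Write $g=g_c^-+g_c^+$, where the two parts collect the terms with $a_j<c$ and $a_j>c$. For real $t$ put

$$M^-(t)=\sup_{u\ge t}\|g_c^-(u)\|e^{-cu},\qquad M^+(t)=\sup_{u\le t}\|g_c^+(u)\|e^{-cu}.$$

These functions are finite, continuous and monotone.

**Lemma 2.3.** *With $W=W(c)$, for all real $t$,*

$$2M^+(t)\le M^+(t+W),\qquad 2M^-(t)\le M^-(t-W), \tag{10}$$

$$\max\{M^-(t),M^+(t)\}\le\max_{|u-t|\le W}\|g(u)\|e^{-cu}. \tag{11}$$

*Proof.* For $a_j>c$ let $h_j=\log(3n)/(a_j-c)$ and $q_j=e^{-(\ell_j-c)h_j}$, so that $|q_j|=1/(3n)$. The function $g_c^+(u)e^{-cu}$ is annihilated by $\prod_{a_j>c}(1-q_jT_{h_j})$. Expanding the product expresses its value at $u$ as a combination of values in $[u,u+W]$. The moduli of the coefficients add up to at most $e^{1/3}-1<1/2$. This proves the first inequality in (10). The second follows by reversing time.

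If $g_c^+\ne0$, then $M^+(t+W)>M^+(t)>0$, so the supremum $M^+(t+W)$ is attained in $[t,t+W]$. Let $N$ denote the right-hand side of (11). From $g_c^+=g-g_c^-$ we get $2M^+(t)\le N+M^-(t)$, which also holds if $g_c^+=0$. In the same way $2M^-(t)\le N+M^+(t)$. Together these give (11). □

Now take $g=f$ and write $M_c^\pm$ for the two functions. Let $a_1<c<a_n$. By (10), $M_c^-$ falls from $\infty$ to $0$ and $M_c^+$ rises from $0$ to $\infty$. We fix a *crossing time* $t_c$ with

$$M_c^-(t_c)=M_c^+(t_c)=:H_c>0.$$

Put $t_c=-\infty$ for $c<a_1$ and $t_c=+\infty$ for $c>a_n$. At time $t$, a level $c$ is called *passed* if $t>t_c+2W(c)$, and *ahead* if $t<t_c-2W(c)$.

**Lemma 2.4.** *If $c$ is passed and $c'$ is ahead at the same time, then $c<c'$, and $(c,c')$ contains some $a_j$.*

*Proof.* Clearly $c\ne c'$, $c<a_n$ and $c'>a_1$. If the assertion fails, both levels therefore lie in $(a_1,a_n)$. The crossing times are then finite, and $t_{c'}-t_c>2W(c)+2W(c')$.

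Suppose first that $c'<c$, and put $\tau=t_c+2W(c')$. For $u\le t_{c'}$ we have $\|f_{c'}^+(u)\|e^{-c'u}\le H_{c'}\le M_{c'}^-(\tau)$. By (10), applied twice, $\|f_{c'}^-(u)\|e^{-c'u}$ is at least $4M_{c'}^-(\tau)$ at some $u_1\in[t_c,\tau]$. Hence

$$\|f(u_1)\|e^{-c'u_1}\ge3M_{c'}^-(\tau),\qquad \|f(u)\|e^{-c'u}\le2M_{c'}^-(\tau)\quad\text{on }[\tau,t_{c'}].$$

In the same way there is $u_2\in[\tau,\tau+2W(c)]\subset[\tau,t_{c'}]$ with

$$\|f(u_2)\|e^{-cu_2}\ge3M_c^+(\tau),\qquad \|f(u)\|e^{-cu}\le2M_c^+(\tau)\quad\text{on }[t_c,\tau].$$

It follows that $\frac32e^{c(u_2-u_1)}\le\|f(u_2)\|/\|f(u_1)\|\le\frac23e^{c'(u_2-u_1)}$. This is impossible, since $u_2\ge u_1$ and $c>c'$.

Suppose next that $c<c'$ with no $a_j$ in between. Both levels then define the same splitting $f=f^-+f^+$. By (10) there are $u_1\in[t_c,t_c+W(c)]$ and $u_2\in[t_{c'}-W(c'),t_{c'}]$ with

$$2H_ce^{cu_1}\le\|f^+(u_1)\|\le H_{c'}e^{c'u_1},\qquad 2H_{c'}e^{c'u_2}\le\|f^-(u_2)\|\le H_ce^{cu_2}.$$

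So the increasing function $(H_{c'}/H_c)e^{(c'-c)u}$ is at least $2$ at $u_1$ and at most $1/2$ at $u_2>u_1$, a contradiction. □

The next lemma treats a narrow band of exponents. Estimates of this kind belong to Turán's method [7]; see also Nazarov [8]. We prove the form that we need, using Landau's lemma [9, Section 3.9, Lemma $\alpha$]. That lemma concerns a holomorphic function with $|p(z)|<e^M|p(z_0)|$ for $|z-z_0|\le R$, where $M>1$. It states that

$$\Big|\frac{p'(z)}{p(z)}-\sum_\zeta\frac1{z-\zeta}\Big|\le\frac{CM}R\qquad\text{for }|z-z_0|\le R/4, \tag{12}$$

where $\zeta$ runs through the zeros with $|\zeta-z_0|\le R/2$, counted with multiplicity. By Jensen's formula there are at most $M/\log2$ such zeros.

**Lemma 2.5.** *Let $g\ne0$ be a vector exponential sum with exponents $\xi_1,\dots,\xi_m$. Assume $|\operatorname{Re}\xi_j|\le\theta$ and $|\xi_j|\le D$, where $0<\theta\le D\le1/8$. Let $J$ be a closed real interval of length $\rho=m/(4D)$. Then all but at most $Cm$ integers $k\in J$ satisfy*

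$$\|g(u)\|\le(\rho+|u-k|)^{Cm}e^{\theta|u-k|}\,\|g(k)\|\qquad\text{for all real }u. \tag{13}$$

*Moreover, counting terms with $g(k)=0$ as $1$,*

$$\sum_{k\in J\cap\mathbb Z}\min\Big\{1,\frac{\|g(k+1)-g(k)\|}{\|g(k)\|}\Big\}\le Cm\log\rho. \tag{14}$$

*Proof.* We may take $J=[0,\rho]$. Put $S=\max_J\|g\|$, $h=\rho/m\ge2$ and $w_j=e^{\xi_jh}$. Then $|w_j-1|<0.3$. For $z\in\mathbb C$ let $F(w)=w^{z/h}$, with the principal branch. On the space of sums with the given exponents we have $T_z=F(T_h)$ and $\prod_j(T_h-w_j)=0$. Newton's interpolation formula therefore gives

$$g(v+z)=\sum_{i=0}^{m-1}F[w_1,\dots,w_{i+1}]\,\Big(\prod_{j\le i}(T_h-w_j)g\Big)(v).$$

For $v\in[0,h]$ the last factor has norm at most $2.3^iS$. Cauchy's formula on $|w-1|=1/2$ bounds the divided difference by $\frac125^{i+1}2^{|z|/h}$. Thus

$$\|g(z)\|\le12^m\,2^{m|z|/\rho}S. \tag{15}$$

If $z=lh$ with an integer $l\ge0$, the divided difference is at most $\binom li e^{\theta lh}$ in modulus. This yields $\|g(u)\|\le(1+2u)^me^{\theta u}S$ for $u\ge0$. Reflect in the midpoint of $J$ and use $\theta\rho\le m/4$. For all real $u$ and all $k\in J$ we obtain

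$$\|g(u)\|\le(1+2\rho+2|u-k|)^m\,e^{\theta|u-k|+m/4}\,S. \tag{16}$$

Let $p\ne0$ be a scalar sum with the same exponents, and let $|p|$ attain its maximum over $J$ at $z_0$. By (15), applied to $p$, the estimate (12) holds with $R=8\rho$ and $M=9m$. It covers $[0,\rho+1]$ and involves at most $13m$ zeros $\zeta$. All but $52m$ integers $k\in J$ satisfy $|k-\zeta|\ge2$ for each of these zeros. For such $k$, integration of (12) from $z_0$ to $k$ gives

$$\frac{|p(k)|}{|p(z_0)|}\ge e^{-Cm}\prod_\zeta\frac{|k-\zeta|}{|z_0-\zeta|}\ge\rho^{-Cm}. \tag{17}$$

Integration from $k$ to $k+1$, together with $\min\{1,|e^w-1|\}\le2|w|$, gives

$$\min\Big\{1,\Big|\frac{p(k+1)}{p(k)}-1\Big|\Big\}\le\frac{Cm}\rho+\sum_\zeta\frac4{|k-\zeta|}.$$

Summation over $k$ proves (14) for $p$.

To obtain (13), choose a unit vector $y$ such that $p=(y,g)$ has $\max_J|p|=S$, and combine (16) with (17).

To obtain (14) for $g$, let $p=(y,g)$ with a standard complex Gaussian vector $y$. For each $k$, with probability at least $1/2$, both $|p(k+1)-p(k)|\ge\frac12\|g(k+1)-g(k)\|$ and $|p(k)|\le2\|g(k)\|$ hold. So each term of (14) is at most $8$ times the expectation of the corresponding term for $p$. □

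*Proof of Theorem 2.1.* Let $\alpha(k)\in[a_1,a_n]$ be the supremum of the levels passed at time $k$. Let $a_{j(k)}$ be the $a_j$ closest to $\alpha(k)$, the smaller one in case of a tie, and put $\nu_k=\lambda_{j(k)}$. Since $\alpha$ is nondecreasing, (5) holds. This choice does not depend on $K$.

If $K<24\kappa n$, then (6) is trivial. So let $K\ge24\kappa n$ and put $L=\log K\ge\log(3n)$. In Steps 1 to 3 we fix a resolution $\eta$ with $1/K\le\eta\le1/(24\kappa)$.

*Step 1: Division of the time axis.* For $i\in\mathbb Z$ let

$$S_i=\sum_{j=1}^n\frac1{\eta+|a_j-i\eta|}.$$

Remove from $[i\eta,i\eta+\eta/2]$ all points within $\eta/(8n)$ of some $a_j$. The remaining set has measure at least $\eta/4$. The mean of $1/|a_j-c|$ over it is at most $CL/(\eta+|a_j-i\eta|)$. Hence it contains a level $c_i$ with $W(c_i)\le CL^2S_i$. Note that $\eta/2\le c_{i+1}-c_i\le3\eta/2$.

Call $i$ *occupied* if $(c_i,c_{i+1})$ contains some $a_j$. There are at most $n$ occupied indices. For such $i$ let $m_i$ be the number of indices $j$ with $a_j\in(c_{i-1},c_{i+2})$. Then $S_i\ge m_i/(4\eta)$, and $S_{i'}\le3S_i$ for $|i'-i|\le2$. With a suitable absolute constant $C_1$, the numbers $V_i=C_1L^2S_i$ thus satisfy

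$$W(c_{i-1}),\dots,W(c_{i+2})\le V_i,\qquad m_iL\le\eta V_i,\qquad V_i\le C_1L^2K^2. \tag{18}$$

For fixed $j$, the sum of $1/(\eta+|a_j-i\eta|)$ over at most $n$ indices $i$ is at most $CL/\eta$. Summing over the occupied indices, we therefore get

$$\sum_iV_i\le CnL^3/\eta,\qquad \sum_im_i\le3n. \tag{19}$$

Let $\Gamma\ge12$ be an absolute constant, to be fixed in Step 3. For occupied $i$ define the possibly empty interval

$$G_i=\{t\in\mathbb R:\ t_{c_i}+\Gamma V_i<t<t_{c_{i+1}}-\Gamma V_i\}.$$

On $G_i$ the level $c_i$ is passed and $c_{i+1}$ is ahead. By Lemma 2.4 the $G_i$ are pairwise disjoint. We claim that

$$\text{at most }CnL^3/\eta\text{ integers lie outside }\textstyle\bigcup_iG_i. \tag{20}$$

By (19) it suffices to show that $t$ lies in some $G_i$ if $|t-t_c|>\Gamma V_i$ for all occupied $i$ and $c\in\{c_i,c_{i+1}\}$. At such a time each of these finitely many levels is passed or ahead. The smallest lies below $a_1$ and is passed. The largest lies above $a_n$ and is ahead. So there are two consecutive ones, $c<c'$, with $c$ passed and $c'$ ahead. By Lemma 2.4 they enclose some $a_j$. Hence $c=c_i$ and $c'=c_{i+1}$ for an occupied $i$, and $t\in G_i$.

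*Step 2: Removal of the distant exponents.* Fix an occupied $i$ and an integer $k\in G_i$. Write $b=c_{i-1}$, $c=c_i$, $V=V_i$, $m=m_i$, and

$$f=f_b^-+\varphi+f_{c_{i+2}}^+,\qquad N=\max_{|u-k|\le V}\|f(u)\|e^{-c(u-k)}.$$

The sum $\varphi$ has $m$ exponents.

Suppose $f_b^-\ne0$, so that $t_c$ is finite. Since $k\ge t_c$, inequality (11) gives $H_c\le M_c^+(k)\le Ne^{-ck}$. Moreover, $\|f_c^-(u)\|\le H_ce^{cu}$ for $u\ge t_c$. Now apply (11) to $g=f_c^-$, with the level $b$, at time $t_c+V$. For $u\ge t_c+V$ this yields

$$\|f_b^-(u)\|\le H_ce^{cu}\,e^{-(c-b)(u-t_c-2V)}.$$

For $|u-k|\le V$ it follows that

$$\|f_b^-(u)\|e^{-c(u-k)}\le Ne^{-(\Gamma-3)\eta V/2}.$$

The same argument with time reversed bounds $f_{c_{i+2}}^+$, with $c_{i+1}$ in place of $c$ both on the left-hand side and in the definition of $N$. Each of these two changes of weight costs at most a factor $e^{3\eta V/2}$. Altogether,

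$$\|f(u)-\varphi(u)\|e^{-c(u-k)}\le2Ne^{-(\Gamma-9)\eta V/2}\qquad\text{for }|u-k|\le V. \tag{21}$$

As $\eta V\ge1$ and $\Gamma\ge12$, the right-hand side is at most $N/2$. Hence

$$N\le2\max_{|u-k|\le V}\|\varphi(u)\|e^{-c(u-k)}. \tag{22}$$

*Step 3: The error on $G_i$.* Choose an exponent $\ell$ of $f$ with $\operatorname{Re}\ell\in(c_i,c_{i+1})$, and put $g(z)=e^{-\ell z}\varphi(z)$. By (8), Lemma 2.5 applies to $g$ with

$$\theta=3\eta,\qquad D=3\kappa\eta\le1/8,\qquad \rho=m/(12\kappa\eta)\le K^2.$$

Suppose that $k\in G_i$ satisfies (13). By (18) we have $m\log(\rho+V)\le C\eta V$. So (13) and (22) give $N\le e^{C_2\eta V}\|\varphi(k)\|$, with an absolute constant $C_2>0$ that does not depend on $\Gamma$. We fix $\Gamma=2C_2+15$. Since $\eta V\ge L$, the right-hand side of (21) is then at most $2K^{-3}\|\varphi(k)\|\le\eta\|\varphi(k)\|$. Using (21) at $u=k$ and $u=k+1$, and $|e^{-\ell}|\le e^{-c}$, we find

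$$\frac{\|e^{-\ell}f(k+1)-f(k)\|}{\|f(k)\|}\le2\,\frac{\|g(k+1)-g(k)\|}{\|g(k)\|}+4\eta.$$

Lemma 2.4 shows that $c_i\le\alpha(k)\le c_{i+1}$. Hence $|a_{j(k)}-\operatorname{Re}\ell|\le2|\alpha(k)-\operatorname{Re}\ell|\le3\eta$, and (8) gives $|\ell_{j(k)}-\ell|\le3\kappa\eta\le1/8$. By (9),

$$e_k\le C\Big(\frac{\|g(k+1)-g(k)\|}{\|g(k)\|}+\kappa\eta\Big).$$

Let $\mathcal I\subset G_i$ be a finite set of consecutive integers. It can be covered by at most $1+|\mathcal I|/\rho$ intervals of length $\rho$. On each of them we apply (14), and we bound $\min\{1,e_k\}$ by $1$ at the at most $Cm$ integers which violate (13). The result is

$$\sum_{k\in\mathcal I}\min\{1,e_k\}\le CL\,(m_i+\kappa\eta\,|\mathcal I|). \tag{23}$$

*Step 4: Summation over the resolutions.* Let $\eta_p=2^{-p}/(24\kappa)$ for $p=0,\dots,P$, where $1/K\le\eta_P<2/K$. Then $P\le CL$. Let $U_p$ be the set of integers in $[0,K-1]$ that lie in one of the intervals $G_i$ of resolution $\eta_p$. Each step lies outside $U_0$, or in $U_p\setminus U_{p+1}$ for some $p<P$, or in $U_P$.

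By (20), the steps outside $U_0$ contribute at most $C\kappa nL^3$ to (6). By (19) and (23), those in $U_P$ contribute at most $CL(3n+2\kappa)$.

Now let $p<P$, and mark the objects of resolution $\eta_{p+1}$ by primes. By Lemma 2.4, $G'_{i'}$ can meet $G_i$ only if $c'_{i'}<c_{i+1}$ and $c_i<c'_{i'+1}$. This requires $2i-1\le i'\le2i+2$. So the part of $U_p\setminus U_{p+1}$ in $G_i$ consists of at most five runs of consecutive integers. By (20), all these runs together contain at most $CnL^3/\eta_p$ integers. By (19) and (23) they contribute at most $C\kappa nL^4$. Summation over $p$ proves (6).

*Step 5: The lower bound.* Let $\delta_0\le1/2$. Choose $\phi\in(0,\pi/2]$ with $\sin\phi=3\varepsilon$, and put $\tau=9\delta_0\varepsilon$. Let $A^{-1}$ be diagonal with entries

$$\mu_j=\exp\big(j\tau+\mathrm i(-1)^j\phi\big),\qquad j=0,\dots,n-1,$$

and let $x^{(0)}$ have the components $e^{-j^2/2}$. For $\sigma=0$ the quotients in (4) are invariant under inversion of the eigenvalues. Thus

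$$\delta^{-2}=1+\frac{\sin^2\phi}{\sinh^2(\tau/2)}\le1+\frac4{9\delta_0^2}\le\delta_0^{-2}.$$

Up to a common factor, the components of $x^{(k)}$ have the moduli $e^{-(j-k\tau)^2/2}$. Their squares add up to at most $1+\sqrt\pi$. If $k\tau\le n-1$, two adjacent ones, with indices $j$ and $j+1$, are at least $e^{-1/2}$. For any eigenvalue $\nu$, one of the numbers $\nu\mu_j$ and $\nu\mu_{j+1}$ has an argument of modulus at least $\phi$, and hence distance at least $\sin\phi$ from $1$. Therefore

$$e(x^{(k+1)},\nu)\ge3\varepsilon\,e^{-1/2}(1+\sqrt\pi)^{-1/2}>\varepsilon.$$

For $\delta_0>1/2$ let $A^{-1}=I+Z$, where $Z$ is the nilpotent lower shift matrix, and let $x^{(0)}=(1,0,\dots,0)^T$. Then $\delta=1$, and $x^{(k)}$ has the components $\binom kj$, $j=0,\dots,n-1$. From $\|x^{(k)}\|\le\|Zx^{(k)}\|+\binom k{n-1}$ and $\|Zx^{(k)}\|\ge\binom k{n-2}$ we get

$$e(x^{(k+1)},1)=\frac{\|Zx^{(k)}\|}{\|x^{(k)}\|}\ge\min\Big\{1,\frac{n-1}{k+1}\Big\}, \tag{24}$$

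which implies (7). □

As in the symmetric case, an arbitrary starting vector need not lead to the eigenvalue closest to $\sigma$. If it has a component in that direction, then the descent (5) forces convergence to this eigenvalue. In addition, only the nearby eigenvalues then have to be counted, which matters for large matrices.

**Corollary 2.6.** *Let $\lambda_*$ be an eigenvalue closest to $\sigma$, with $d=|\lambda_*-\sigma|>0$ and a left unit eigenvector $w$. Let $R\ge2d$ be such that no eigenvalue lies on the circle $|z-\sigma|=R$. Let $n$ and $\delta$ refer to the restriction of $A$ to the spectral subspace of the eigenvalues inside this circle, and assume $\delta>0$. Put*

$$Q=R\max_{|z-\sigma|=R}\|(A-zI)^{-1}\|,\qquad\beta=d\,\|(A-\sigma I)^{-1}\|.$$

*If $\|x^{(0)}\|=1$ and $\omega=|(w,x^{(0)})|>0$, then for all $K\ge2$*

$$\sum_{k=0}^{K-1}\min\{1,e(x^{(k+1)},\lambda_*)\}\le\frac C\delta\Big(\log\frac{2Q}\omega+\frac n\delta\,\log(2\beta)\log^5K\Big). \tag{25}$$

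*Proof.* Let $\Pi$ be the spectral projector for the eigenvalues inside the circle, so that $1\le\|\Pi\|\le Q$. Apply Theorem 2.1 to the iterates $y^{(k)}=\Pi x^{(k)}$, and let $E$ be the right-hand side of (6).

We have $\|y^{(k)}\|\ge|(w,y^{(k)})|=\omega d^{-k}$. So the product of the ratios $q_k=d\|y^{(k+1)}\|/\|y^{(k)}\|$ over $k<K$ is at least $\omega/Q$. Each ratio satisfies $q_k\le\beta$ and $q_k\le(1+e_k)d/|\nu_k-\sigma|$. At most $E$ of these steps have $e_k>1$. Taking logarithms gives

$$\sum_{k<K,\ e_k\le1}\log\frac{|\nu_k-\sigma|}d\le\log\frac Q\omega+E(1+\log\beta).$$

If $e_k\le1$, then by (4)

$$e(y^{(k+1)},\lambda_*)\le e_k+\frac{2|\nu_k-\lambda_*|}{|\nu_k-\sigma|}\le e_k+\frac2\delta\log\frac{|\nu_k-\sigma|}d.$$

This proves (25) for the vectors $y^{(k)}$. For $k\ge1$,

$$x^{(k)}-y^{(k)}=\frac1{2\pi\mathrm i}\oint_{|z-\sigma|=R}(z-\sigma)^{-k}(A-zI)^{-1}x^{(0)}\,dz$$

has norm at most $QR^{-k}$. Put $\gamma_k=2^{-k}Q/\omega$. As soon as $\gamma_k\le1/2$, it follows that $e(x^{(k+1)},\lambda_*)\le2e(y^{(k+1)},\lambda_*)+4\gamma_k$. There are at most $C\log(2Q/\omega)$ earlier steps, and (25) follows. □

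If $x^{(0)}$ is uniformly distributed on the complex unit sphere, then $\omega^2\ge p/s$ with probability at least $1-p$. For given $n$, $\delta$, $Q$ and $\beta$, the order $s$ of the matrix then enters (25) only through $\log s$.

In [4, Lemma 2.4] the residual is bounded by the decrease of the Rayleigh quotient. For nonsymmetric matrices with a real spectrum another function can take this role, and it does so in every single step. Let

$$\angle(x,y)=\arccos\frac{\operatorname{Re}(x,y)}{\|x\|\,\|y\|}\in[0,\pi].$$

For $x\neq0$ let $\lambda_1,\dots,\lambda_m$, $m\le n$, be the roots of its minimal polynomial with respect to $A$, in ascending order and with multiplicity. They are the same for all iterates. Define

$$\Phi(x)=\sum_{j=1}^{m-1}\big(\pi-\angle(y_{j-1},y_j)\big),\qquad y_0=x,\quad y_j=(A-\lambda_jI)y_{j-1}.$$

The following lemma is a discrete counterpart of the Rolle theorems of Voorhoeve [10] and of Khovanskii and Yakovenko [11].

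**Lemma 2.7.** *Let all eigenvalues of $A$ be real and larger than $\sigma\in\mathbb R$. Then for $x\ne0$ and $x'=(A-\sigma I)^{-1}x$,*

$$\frac{\|r(x')\|}{\|x\|}\le\angle(x,x')\le\Phi(x)-\Phi(x'). \tag{26}$$

*Consequently, the iterates (1) satisfy*

$$\sum_{k=0}^\infty\frac{\|r(x^{(k+1)})\|}{\|x^{(k)}\|}\le(n-1)\pi, \tag{27}$$

*where $n$ is the degree of the minimal polynomial of $A$. The constant $(n-1)\pi$ cannot be lowered.*

*Proof.* The residual $r(x')$ is the component of $x=(A-\sigma I)x'$ orthogonal to $x'$. This gives the first inequality in (26).

Let $y_j$ and $y_j'$ be the vectors in the definitions of $\Phi(x)$ and $\Phi(x')$. They are nonzero for $j<m$, and

$$y_j=(A-\sigma I)y_j'=(\lambda_{j+1}-\sigma)y_j'+y_{j+1}',\qquad y_m'=0.$$

The coefficients are positive. Hence $\angle(y_j',y_{j+1}')=\angle(y_j',y_j)+\angle(y_j,y_{j+1}')$ for $j\le m-2$, and $\angle(y_{m-1}',y_{m-1})=0$. Regrouping and the triangle inequality on the sphere give

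$$\sum_{j=0}^{m-2}\angle(y_j',y_{j+1}')=\angle(x',x)+\sum_{j=0}^{m-2}\big(\angle(y_j,y_{j+1}')+\angle(y_{j+1}',y_{j+1})\big)\ge\angle(x',x)+\sum_{j=0}^{m-2}\angle(y_j,y_{j+1}).$$

This is the second inequality in (26). Since $0\le\Phi\le(n-1)\pi$, summation yields (27).

For sharpness, take $A=-Z^T$ with $Z$ as in Step 5, and $\sigma=-1/h$ with $h>0$. Put

$$p(t)=\prod_{j=1}^{n-1}\big(t-(2j-1)R\big),\qquad x(t)=\big(p(t),p'(t),\dots,p^{(n-1)}(t)\big)^T,$$

and let $x^{(0)}=x(0)$. Up to positive factors, (1) is the implicit Euler scheme with step $h$ for $\dot x=Z^Tx$, whose solution is $x(t)$. As $R\to\infty$, the directions of $x(0),x(2R),\dots,x(2(n-1)R)$ tend to $\pm(1,0,\dots,0)^T$ with alternating signs. So the spherical length of this part of the curve is at least $(n-1)\pi-o(1)$. The terms of (27) are here the sines of the angles between consecutive iterates. For fixed $R$ and $h\to0$, their sum over $kh\le2(n-1)R$ tends to that length. □

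**Remark 2.8.** *The assumption $\delta>0$ in Theorem 2.1 is necessary. Suppose two distinct eigenvalues are equally far from $\sigma$, and let $x^{(0)}=u+v$ be a sum of corresponding eigenvectors. Every iterate is then a multiple of $u+qv$ with $|q|=1$. These vectors form a compact set which contains no eigenvector, so (3) stays bounded away from zero.*

*By (24), at least one factor $\log K$ is needed in (6). We do not claim that the exponent $5$ is the best possible. The theorem also makes no statement on rounding errors or inexact solves, which can move an ill-conditioned eigenvalue by much more than the size of the perturbation.*
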